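\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\Z{{\mathbb Z}}
\newcommand{\one}{\mathbf 1}
\newcommand{\pk}{\mathrm{peak}}

\title{A short proof of the root cluster size law for stationary discrete random fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cheng and Ginos expressed the size distribution of a typical excursion cluster of a stationary random field on $\Z^d$ as a normalized sum over rooted shapes. For ergodic fields whose clusters are almost surely finite, they proved that the size frequencies observed in growing rectangles converge to this law almost surely in total variation. We give a shorter proof of the combined result, assuming only stationarity, positive root intensity and, for the convergence, ergodicity. The shape formula comes from countable additivity, as in their proof. The simplification lies in the convergence, where a deterministic count of the components meeting the window boundary replaces a truncation by cluster radius, a further family of ergodic averages and an iterated limit. This count, which is classical in percolation, also makes cluster finiteness unnecessary. When clusters are almost surely finite, it gives short proofs of the corresponding results on peak sampling as well.
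\end{abstract}

\section{Introduction}

Spatial data in imaging and the environmental sciences are usually recorded on a grid, and the extent of an unusually high region is measured by counting its sites. Let $X=\{X_t:t\in\Z^d\}$ be a real-valued random field and fix $u\in\R$. The connected components of
\[
E_u=\{t\in\Z^d:X_t>u\}
\]
are called \emph{clusters}. We write $C_u(t)$ for the cluster containing $t$, with $C_u(t)=\varnothing$ if $X_t\le u$.

The first main result of Cheng and Ginos \cite{CG26}, item (i) of their introduction, identifies the size distribution of a typical cluster of a stationary field. It has two parts. Their Theorem~2.2 gives a formula for the law of $|C_u(t)|$ given that $t$ is the root, or lexicographic minimum, of its cluster. Their Theorem~2.4 shows that, under ergodicity, this law is the limit of the size frequencies of the clusters seen completely in a growing window. Both theorems are stated under the following hypothesis.

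\begin{assumption}[Finite clusters]\label{ass:finite}
Almost surely, $E_u$ has no infinite cluster.
\end{assumption}

The main work in \cite{CG26} is to show that few clusters are lost at the edge of the window. This is done by controlling how far a cluster reaches from its root. We instead count the lost clusters at the places where they meet the boundary. They are disjoint, so there are no more of them than there are boundary sites, however far they reach.

This way of counting is classical. Grimmett \cite{Grimmett76} proved that the number of clusters per site converges in Bernoulli percolation, and the proof in \cite[Section~4.1]{Grimmett99} combines the ergodic theorem for reciprocal cluster sizes with a bound on the number of boundary clusters. That proof is the closest antecedent of ours. We apply its boundary count to roots, where it controls all cluster sizes at once, including infinite size. Excluding a type of site by comparing volume with boundary is familiar from Burton and Keane \cite{BK89}, and the absence of roots in infinite clusters is also a standard consequence of mass transport \cite{BLPS99}.

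Convergence of empirical cluster size distributions in percolation has also been derived from ergodic theorems for almost additive functions, which rest on tiling arguments \cite{PS16,SSV17}. For the random connection model, counts by lexicographic minima are compared with counts of components inside a window in \cite{LNS21}, and the cluster density is obtained as an ergodic limit in \cite{CL24}.

The paper contains the following.
\begin{enumerate}[label=(\roman*)]
\item We prove every conclusion of \cite[Theorems~2.2 and~2.4]{CG26} for stationary fields with positive root intensity, assuming ergodicity for the limits but not Assumption~\ref{ass:finite} (Theorem~\ref{thm:main}). Under that assumption the shape formula alone is immediate from countable additivity, and we do not claim to shorten that step. What is simplified is the passage from the formula to the observed frequencies.
\item For stationary fields satisfying Assumption~\ref{ass:finite}, the same count gives the comparison of root and peak sampling and, under ergodicity, the convergence of peak frequencies, provided the relevant intensities are positive (Corollaries~\ref{cor:peak} and~\ref{cor:compare}). These are \cite[Theorems~3.6 and~3.7]{CG26}.
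\end{enumerate}

Section~\ref{sec:root} states and proves the main theorem. Section~\ref{sec:peak} treats peaks, and Section~\ref{sec:discussion} compares the proofs. The only outside ingredient is the pointwise ergodic theorem for rectangles, which \cite{CG26} also uses. The Appendix derives it from Birkhoff's theorem.

\section{The root cluster size law}\label{sec:root}

\subsection{Roots and rooted shapes}

Fix either nearest-neighbor adjacency, $\|s-t\|_1=1$, or Moore adjacency, $\|s-t\|_\infty=1$. Let $\mathcal N(D)$ be the set of sites outside $D$ that are adjacent to $D$. An inequality such as $X_D>u$ is required to hold at each site of $D$. Stationarity is meant in the strict sense.

A site $t\in E_u$ is a \emph{root} if it is the lexicographically smallest site of $C_u(t)$, and we denote this event by $R_u(t)$. The definition commutes with translations. A cluster has at most one root, and a finite cluster has exactly one. Let $o$ be the origin and put $\rho_u=\P(R_u(o))$. If $\rho_u>0$, the \emph{typical cluster size} $S_u$ has the law of $|C_u(o)|$ given $R_u(o)$.

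Let $\mathcal C_k^{\rm root}$ be the finite collection of connected sets of $k$ sites whose lexicographic minimum is $o$, and define
\begin{equation}\label{eq:w}
w_k=\sum_{D\in\mathcal C_k^{\rm root}}\P\bigl(X_D>u,\ X_{\mathcal N(D)}\le u\bigr),\qquad k=1,2,\ldots.
\end{equation}

\subsection{Cluster counts in a window}

Let $\Lambda\subset\Z^d$ be finite, and let $\partial\Lambda$ be the set of its sites that have a neighbor outside $\Lambda$. For $k\in\{1,2,\ldots,\infty\}$, set $Y_{t,k}=\one\{R_u(t),\,|C_u(t)|=k\}$. The \emph{ideal counts} are
\[
N_k^*(\Lambda)=\sum_{t\in\Lambda}Y_{t,k},\qquad
N^*(\Lambda)=\sum_{t\in\Lambda}\one\{R_u(t)\}.
\]
A connected component $D$ of $E_u\cap\Lambda$ is an \emph{interior component} if $\mathcal N(D)\subset\Lambda$, and a \emph{boundary component} otherwise. The \emph{observable counts} are the number $N^\circ(\Lambda)$ of interior components and the number $N_k^\circ(\Lambda)$ of those of size $k$. In particular, $N_\infty^\circ(\Lambda)=0$.

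\begin{lemma}[Boundary count]\label{lem:boundary}
In every realization, the interior components are clusters, there are at most $|\partial\Lambda|$ boundary components, and
\begin{equation}\label{eq:boundary}
0\le N_k^*(\Lambda)-N_k^\circ(\Lambda)\le N^*(\Lambda)-N^\circ(\Lambda)\le|\partial\Lambda|,
\qquad 1\le k\le\infty.
\end{equation}
\end{lemma}

\begin{proof}
By maximality, an interior component has no exterior neighbor in $E_u$, so it is a finite cluster and contains exactly one root. Hence $N^*-N^\circ$ counts the roots lying in boundary components, and $N_k^*-N_k^\circ$ counts those among them whose cluster has size $k$. The boundary components are disjoint, and each contains at least one site of $\partial\Lambda$ and, being connected, at most one root.
\end{proof}

We use the windows $\Lambda_n=\prod_{i=1}^d\{-m_{i,n},\ldots,m_{i,n}\}$, where $m_{i,n}\to\infty$ for each $i$. For either adjacency,
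\begin{equation}\label{eq:eps}
\varepsilon_n:=\frac{|\partial\Lambda_n|}{|\Lambda_n|}\le\sum_{i=1}^d\frac{2}{2m_{i,n}+1}\longrightarrow0.
\end{equation}
Write $(\theta_tx)_s=x_{s+t}$ for the shifts of $\R^{\Z^d}$. The pointwise ergodic theorem \cite{Dunford51,Zygmund51} says that, if $X$ is stationary and ergodic and $f$ is bounded and measurable, then
\begin{equation}\label{eq:ergodic}
\frac1{|\Lambda_n|}\sum_{t\in\Lambda_n}f(\theta_tX)\longrightarrow\E f(X)\qquad\text{a.s.}
\end{equation}

\subsection{The exact law and its empirical limit}

\begin{theorem}[Root cluster size law]\label{thm:main}
Let $X$ be stationary with $\rho_u>0$. Infinite clusters are allowed.
\begin{enumerate}[label=\textup{(\alph*)}]
\item For every integer $k\ge1$ and every finite $\Lambda$,
\[
\P(S_u=k)=\frac{w_k}{\rho_u},\qquad
\rho_u=\sum_{j=1}^\infty w_j,\qquad
\E N_k^*(\Lambda)=|\Lambda|w_k,\qquad
\E N^*(\Lambda)=|\Lambda|\rho_u.
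\]
\item If $X$ is also ergodic, then almost surely, for every integer $k\ge1$,
\begin{equation}\label{eq:limits}
\lim_n\frac{N_k^*(\Lambda_n)}{|\Lambda_n|}=\lim_n\frac{N_k^\circ(\Lambda_n)}{|\Lambda_n|}=w_k,
\qquad
\lim_n\frac{N^*(\Lambda_n)}{|\Lambda_n|}=\lim_n\frac{N^\circ(\Lambda_n)}{|\Lambda_n|}=\rho_u.
\end{equation}
Moreover, almost surely $N^\circ(\Lambda_n)>0$ for all large $n$, and
\begin{equation}\label{eq:TV}
\frac12\sum_{k=1}^\infty\left|\frac{N_k^\circ(\Lambda_n)}{N^\circ(\Lambda_n)}-\P(S_u=k)\right|\longrightarrow0.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
(a) A finite connected set $D\ni o$ equals $C_u(o)$ exactly when it lies in $E_u$ and none of its exterior neighbors does. Thus the summand in \eqref{eq:w} is $\P(C_u(o)=D)$, and $w_k=\E Y_{o,k}$. Stationarity and \eqref{eq:boundary} with $k=\infty$ give
\[
\E Y_{o,\infty}=\E N_\infty^*(\Lambda_n)/|\Lambda_n|\le\varepsilon_n\longrightarrow0.
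\]
Hence $\rho_u=\sum_{j<\infty}\E Y_{o,j}=\sum_jw_j$ and $\P(S_u=k)=w_k/\rho_u$. The expected counts follow from stationarity.

(b) The ideal counts converge by \eqref{eq:ergodic}. By \eqref{eq:boundary}, the observable counts differ from them by at most $\varepsilon_n|\Lambda_n|$, which proves \eqref{eq:limits}. Since $\rho_u>0$, the frequencies $\widehat p_{k,n}=N_k^\circ(\Lambda_n)/N^\circ(\Lambda_n)$ are eventually defined and converge to $p_k=w_k/\rho_u$. Both $\widehat p_{k,n}$ and $p_k$ sum to one over $k$, so the left side of \eqref{eq:TV} equals $\sum_k(p_k-\widehat p_{k,n})_+$. This tends to zero by dominated convergence, as in Scheff\'e's lemma.
\end{proof}

\begin{remark}[Infinite clusters]
In \cite[Remark~2.3]{CG26}, the shape formula is extended to fields with infinite clusters by allowing only finite clusters to have roots. Since $\E Y_{o,\infty}=0$, that convention almost surely selects the same roots as the original one.
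\end{remark}

\begin{remark}[Size of the boundary bias]
Each boundary component contains a site of $E_u\cap\partial\Lambda$. In the other direction, each singleton cluster in $\partial\Lambda$ is a boundary component containing a root. Taking expectations of $N^*-N^\circ$ gives, for every stationary field and every finite nonempty $\Lambda$,
\[
w_1\,\frac{|\partial\Lambda|}{|\Lambda|}
\le\rho_u-\frac{\E N^\circ(\Lambda)}{|\Lambda|}
\le\P(X_o>u)\,\frac{|\partial\Lambda|}{|\Lambda|}.
\]
So the bound in Lemma~\ref{lem:boundary} has the correct order whenever $w_1>0$.
\end{remark}

\section{The peak-based cluster size law}\label{sec:peak}

In this section, which is not needed for Theorem~\ref{thm:main}, $X$ is stationary and Assumption~\ref{ass:finite} holds. A site $t\in E_u$ is a \emph{peak} if $X_t\ge X_s$ for every neighbor $s$, and $A_u^\pk(t)$ denotes this event. Put
\[
w_k^\pk=\P\bigl(A_u^\pk(o),\ |C_u(o)|=k\bigr),\qquad
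\rho_u^\pk=\P\bigl(A_u^\pk(o)\bigr)=\sum_{k=1}^\infty w_k^\pk.
\]
If $\rho_u^\pk>0$, let $S_u^\pk$ have the law of $|C_u(o)|$ given $A_u^\pk(o)$, so that $\P(S_u^\pk=k)=w_k^\pk/\rho_u^\pk$.

\subsection{Empirical peak frequencies}

Let $N^{\pk,*}(\Lambda)$ be the number of peaks in $\Lambda$, and let $N^{\pk,\circ}(\Lambda)$ be the number of peaks in interior components. A subscript $k$ restricts either count to peaks whose cluster has size $k$. A boundary component contains at most $k$ such peaks, so Lemma~\ref{lem:boundary} gives
\begin{equation}\label{eq:peak-boundary}
0\le N_k^{\pk,*}(\Lambda)-N_k^{\pk,\circ}(\Lambda)\le k|\partial\Lambda|,\qquad k=1,2,\ldots.
\end{equation}
By stationarity, the ideal counts have means $|\Lambda|w_k^\pk$ and $|\Lambda|\rho_u^\pk$.

\begin{corollary}[Convergence of peak frequencies]\label{cor:peak}
Let $X$ be stationary and ergodic, let Assumption~\ref{ass:finite} hold, and let $\rho_u^\pk>0$. Then Theorem~\ref{thm:main}\textup{(b)} holds for the peak counts, with $w_k^\pk$, $\rho_u^\pk$ and $S_u^\pk$ in place of $w_k$, $\rho_u$ and $S_u$.
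\end{corollary}

\begin{proof}
The ideal counts converge by \eqref{eq:ergodic}, and then $N_k^{\pk,\circ}(\Lambda_n)/|\Lambda_n|\to w_k^\pk$ by \eqref{eq:peak-boundary}. Fatou's lemma gives
\[
\liminf_n\frac{N^{\pk,\circ}(\Lambda_n)}{|\Lambda_n|}\ge\sum_kw_k^\pk=\rho_u^\pk,
\]
and $N^{\pk,\circ}\le N^{\pk,*}$ gives the matching upper bound. Convergence in total variation follows as in Theorem~\ref{thm:main}.
\end{proof}

Assumption~\ref{ass:finite} cannot be dropped here. For the constant field $X_t=u+1$, every site is a peak and no component is interior.

\subsection{Comparison of the two sampling rules}

Let $M_u(t)$ be the number of peaks in $C_u(t)$.

\begin{corollary}[Change of measure]\label{cor:compare}
Let $X$ be stationary, let Assumption~\ref{ass:finite} hold, and let $\rho_u>0$. Then $\rho_u^\pk=\rho_u\,\E[M_u(o)\mid R_u(o)]$ and, whenever $w_k>0$,
\[
\P(S_u^\pk=k)=\frac{\E[M_u(o)\mid R_u(o),\,|C_u(o)|=k]}{\E[M_u(o)\mid R_u(o)]}\,\P(S_u=k).
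\]
The total variation distance between the laws of $S_u^\pk$ and $S_u$ is at most $1-\rho_u/\rho_u^\pk$.
\end{corollary}

\begin{proof}
In the sum $\sum_{t\in\Lambda}M_u(t)Y_{t,k}$, the interior components contribute $N_k^{\pk,\circ}(\Lambda)$, and each boundary component contributes between $0$ and $k$. By \eqref{eq:peak-boundary}, the sum is therefore within $k|\partial\Lambda|$ of $N_k^{\pk,*}(\Lambda)$. Taking expectations with $\Lambda=\Lambda_n$ and using \eqref{eq:eps}, we obtain
\[
w_k^\pk=\E[M_u(o)Y_{o,k}].
\]
Every finite cluster contains a peak, so $w_k^\pk\ge w_k$ and $\rho_u^\pk\ge\rho_u>0$. Summing the displayed identity over $k$ gives the first assertion, and dividing by the sum gives the second. Finally, both laws give mass at least $w_k/\rho_u^\pk$ to $k$. They therefore share mass at least $\rho_u/\rho_u^\pk$, which is the stated bound.
\end{proof}

\section{Discussion}\label{sec:discussion}

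To compare ideal and observable counts, the proof of \cite[Theorem~2.4]{CG26} attaches to each root $t$ a radius $L_t$ enclosing its cluster and the exterior neighbors. It bounds the difference by the size of a boundary layer of width $r$ plus the number of roots with $L_t>r$. It then applies the ergodic theorem to the latter count for every $r$, lets $n\to\infty$, and finally lets $r\to\infty$ using Assumption~\ref{ass:finite}. Lemma~\ref{lem:boundary} replaces all of these steps. It involves no probability and no auxiliary parameter, and its case $k=\infty$ supplies the normalization $\rho_u=\sum_jw_j$, which was the other use of the assumption.

The lemma quantifies only the error made by discarding boundary components. It gives no rate for the fluctuations of the ideal counts, which depend on the dependence structure of the field. The Monte Carlo results, tail bounds and Gaussian asymptotics of \cite{CG26} are separate matters and are not considered here.

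\section*{Appendix: Proof of the ergodic limit \eqref{eq:ergodic}}

For completeness, we give the standard reduction to one parameter. The device of passing to tail suprema is that of Maker \cite{Maker40}; see also Sucheston \cite{Sucheston83}. We use Birkhoff's theorem \cite{Birkhoff31} in the following form: if $T$ preserves a probability measure and $h$ is bounded and measurable, then $m^{-1}\sum_{j=1}^mh\circ T^j$ converges almost surely, and the limit has mean $\E h$.

Work on $\R^{\Z^d}$ with the law of $X$, and put
\[
B_{i,n}h=\frac1{2m_{i,n}+1}\sum_{|j|\le m_{i,n}}h\circ\theta_{je_i},
\]
where $e_i$ is the $i$th unit vector. Birkhoff's theorem for $\theta_{e_i}$ and $\theta_{-e_i}$ shows that, for bounded $h$, $\lim_nB_{i,n}h$ exists almost surely and has mean $\E h$. If $(g_n)$ is uniformly bounded and $h_N=\sup_{n\ge N}g_n$, then $\limsup_nB_{i,n}g_n\le\lim_nB_{i,n}h_N$ almost surely. Taking expectations and letting $N\to\infty$ gives
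\[
\E\limsup_nB_{i,n}g_n\le\E\limsup_ng_n.
\]
The average in \eqref{eq:ergodic} is $B_{1,n}\cdots B_{d,n}f$, so $d$ applications of this inequality show that its upper limit $\bar f$ satisfies $\E\bar f\le\E f$. A shift by $e_i$ changes the average by at most $2\sup|f|/(2m_{i,n}+1)$. Hence $\bar f$ is invariant under all shifts, and by ergodicity it is almost surely constant. Thus $\bar f\le\E f$ almost surely. The same bound for $-f$ completes the proof.\qed

\begin{thebibliography}{99}

\bibitem{BLPS99}
Benjamini, I., Lyons, R., Peres, Y. and Schramm, O. (1999). Group-invariant percolation on graphs. \emph{Geom. Funct. Anal.}, \textbf{9}, 29--66.

\bibitem{Birkhoff31}
Birkhoff, G. D. (1931). Proof of the ergodic theorem. \emph{Proc. Natl. Acad. Sci. USA}, \textbf{17}, 656--660.

\bibitem{BK89}
Burton, R. M. and Keane, M. (1989). Density and uniqueness in percolation. \emph{Commun. Math. Phys.}, \textbf{121}, 501--505.

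\bibitem{CL24}
Chebunin, M. and Last, G. (2024). On the uniqueness of the infinite cluster and the cluster density in the Poisson driven random connection model. arXiv:2403.17762.

\bibitem{CG26}
Cheng, D. and Ginos, J. (2026). Cluster size distributions of discrete random fields. arXiv:2601.14586.

\bibitem{Dunford51}
Dunford, N. (1951). An individual ergodic theorem for non-commutative transformations. \emph{Acta Sci. Math. (Szeged)}, \textbf{14}, 1--4.

\bibitem{Grimmett76}
Grimmett, G. R. (1976). On the number of clusters in the percolation model. \emph{J. London Math. Soc. (2)}, \textbf{13}, 346--350.

\bibitem{Grimmett99}
Grimmett, G. (1999). \emph{Percolation}, 2nd ed. Springer, Berlin.

\bibitem{LNS21}
Last, G., Nestmann, F. and Schulte, M. (2021). The random connection model and functions of edge-marked Poisson processes: second order properties and normal approximation. \emph{Ann. Appl. Probab.}, \textbf{31}, 128--168. arXiv:1808.01203.

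\bibitem{Maker40}
Maker, P. T. (1940). The ergodic theorem for a sequence of functions. \emph{Duke Math. J.}, \textbf{6}, 27--30.

\bibitem{PS16}
Pogorzelski, F. and Schwarzenberger, F. (2016). A Banach space-valued ergodic theorem for amenable groups and applications. \emph{J. Anal. Math.}, \textbf{130}, 19--69. arXiv:1205.3649.

\bibitem{SSV17}
Schumacher, C., Schwarzenberger, F. and Veseli\'c, I. (2017). A Glivenko--Cantelli theorem for almost additive functions on lattices. \emph{Stochastic Process. Appl.}, \textbf{127}, 179--208. arXiv:1606.07664.

\bibitem{Sucheston83}
Sucheston, L. (1983). On one-parameter proofs of almost sure convergence of multiparameter processes. \emph{Z. Wahrsch. Verw. Gebiete}, \textbf{63}, 43--49.

\bibitem{Zygmund51}
Zygmund, A. (1951). An individual ergodic theorem for non-commutative transformations. \emph{Acta Sci. Math. (Szeged)}, \textbf{14}, 103--110.

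\end{thebibliography}
\end{document}
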